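# Natural and fuzzy compositions of monotone operators as limits of regularizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized compositions of a maximal monotone operator with a continuous linear map between reflexive Banach spaces. Without any qualification condition, we identify Penot's fuzzy composition with the set of cluster points of Yosida approximations along which the penalty term vanishes. His natural composition is the corresponding set for the natural topology when the norm is allowed to vary. The variational composition never depends on the weight of the duality mapping, but it may depend on the norm. When the range of the map meets the domain of the operator, we characterize the convergence of a large class of regularizations to a common maximal monotone operator. We also characterize the case in which this operator is the natural composition and the penalty terms vanish. The natural, fuzzy and variational compositions then coincide. This criterion is strictly weaker than the maximality of the natural closure or of the extended composition.

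**Key words:** fuzzy composition, monotone operator, natural composition, natural sum, renorming, variational composition, Yosida regularization.

**Mathematics Subject Classification:** 47H05

**Compositions naturelle et floue d'opérateurs monotones comme limites de régularisations**

**Résumé.** Dans les espaces réflexifs, nous décrivons les compositions floue et naturelle d'un opérateur maximal monotone et d'une application linéaire continue à l'aide des régularisées de Yosida. Lorsque l'image de l'application rencontre le domaine de l'opérateur, nous caractérisons la convergence d'une large classe de régularisations vers un même opérateur maximal monotone. Il en résulte un critère de coïncidence des compositions naturelle, floue et variationnelle.

**Mots clés :** composition floue, composition naturelle, opérateur monotone, régularisation de Yosida.

## 1 Introduction

Let $A:X\to Y$ be a continuous linear map between reflexive Banach spaces and let $M:Y\rightrightarrows Y^*$ be maximal monotone. The operator $A^TMA$ may be far from maximal, and several substitutes have been proposed. The variational composition $(A^TMA)_v$ of Pennanen, Revalski and Théra [14], modelled on the variational sum of [2], [16], is the lower limit of the operators $A^TM_tA$, where $M_t$ is the Yosida regularization of $M$. The natural and fuzzy compositions of Penot [15] involve no regularization: they use points of $M$ which lie close to the range of $A$.

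Penot asked whether the variational constructions depend on the chosen regularization. His partial answer [15, Theorem 36] assumes that the natural closure of $A^TMA$ is maximal monotone. It states that this closure then equals the natural composition, the variational composition and its natural variant $(A^TMA)_{nv}$, whatever the weight of the duality mapping.

Since then, García [8] has shown that the variational sum contains the extended sum. García and Lassonde [9] have proved that the variational composition is a representable extension of $A^TMA$, and representability has been extended to operators of type (D) in [6]. A sufficient condition for the maximality of a lower limit, in terms of representative functions, is given in [10]. As far as we know, neither the dependence on the regularization nor the exact relation with Penot's operations has been determined.

We first prove three results which need no further assumption (sections 3 and 4).

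- The variational composition does not depend on the weight (Theorem 5).
- The natural composition consists of the natural cluster points of Yosida approximations with vanishing penalty term, when the norm of $Y$ varies by terms of rank one (Theorem 8).
- The fuzzy composition has the same description with the strong topology and any fixed norm (Theorem 9).

The main device is to adapt the norm of $Y$ to a given point of $M$, so that this point nearly solves the regularized problem.

Section 5 contains the main results. They require a feasibility condition which holds whenever $A(X)$ meets the domain of $M$. Theorem 12 gives a necessary and sufficient condition for all regularizations, in the sense of Definition 3, to converge to the same maximal monotone operator. Theorem 13 replaces the assumption of [15, Theorem 36] by two requirements: the natural composition is monotone, and
$$\liminf_n\langle y_n^*,y_n\rangle\ge\langle x^*,x\rangle$$
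whenever $(y_n,y_n^*)\in M$, $\|y_n-Ax_n\|\to0$, $x_n\rightharpoonup x$ and $A^Ty_n^*\rightharpoonup x^*$. They hold if and only if the natural composition is maximal monotone and all regularizations converge to it with vanishing penalty term. In that case the fuzzy, natural and variational compositions coincide.

In section 6 we recover Penot's theorem and give examples with $X=\mathbb R$. In the first one our criterion holds, although the natural closure and the extended composition are reduced to a point. Others show that the natural composition need not be monotone and that the variational composition may depend on the norm. Our necessity statements concern the whole class of regularizations; the last example shows that they fail if only fixed norms are considered.

## 2 Triples and regularizers

Throughout, $X$ and $Y$ are real reflexive Banach spaces, $A:X\to Y$ is linear and continuous, and $M:Y\rightrightarrows Y^*$ is maximal monotone. Operators are identified with their graphs. We give $Z:=X\times X^*$ the maximum norm and, for $z=(x,x^*)$ and $w=(u,u^*)$, we set
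$$c(z):=\langle x^*,x\rangle,\qquad z\cdot w:=\langle x^*,u\rangle+\langle u^*,x\rangle .$$
Thus $c(z-w)=c(z)-z\cdot w+c(w)$. A net $(z_i)$ converges *naturally* to $z$ if it converges weakly and $c(z_i)\to c(z)$; the last condition may be replaced by $c(z_i-z)\to0$. A sequence $(T_n)$ of monotone operators *converges* to a maximal monotone operator $N$ if $\operatorname{dist}(z,T_n)\to0$ for all $z\in N$.

We use the Minty–Rockafellar theorem in the following form ([17], [18, Theorem 10.6]). For any equivalent norm on $X$, a monotone operator $T\subset Z$ is maximal if and only if for every $\bar z=(\bar x,\bar x^*)\in Z$ there is $z=(x,x^*)\in T$ with
$$c(z-\bar z)=-\|x-\bar x\|^2=-\|x^*-\bar x^*\|^2. \tag{1}$$

None of the compositions considered below depends on the norm of $X$. We may therefore suppose that $X$ and $X^*$ are locally uniformly rotund [19]. Let $\Sigma(\bar z)$ be the closed set of all $z\in Z$ satisfying (1). Since the duality mapping of $X$ is single-valued and strictly monotone, distinct points $z,z'\in\Sigma(\bar z)$ satisfy $c(z-z')<0$. Hence a monotone operator meets $\Sigma(\bar z)$ at most once. We also note that
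$$c(z-w)\le-\|z-\bar z\|^2+2\|z-\bar z\|\,\|w-\bar z\|+\|w-\bar z\|^2\qquad(z\in\Sigma(\bar z),\ w\in Z). \tag{2}$$

The first lemma collects classical arguments (see [1], [4], [9]).

**Lemma 1** *(a) If $T$ is monotone and $z\in T\cap\Sigma(\bar z)$, then $\|z-\bar z\|\le3\operatorname{dist}(\bar z,T)$.*

*(b) If $z_n\in\Sigma(\bar z)$ and $z_n\rightharpoonup z$, then $\limsup c(z_n)\le c(z)$. If moreover $c(z_n)\to c(z)$, then $z_n\to z$ strongly.*

*(c) Let monotone operators $T_n$ converge to a maximal monotone operator $N$. If $z_n\in T_n$, $z_n\rightharpoonup z$ and $\limsup c(z_n)\le c(z)$, then $z\in N$ and $c(z_n)\to c(z)$.*

*Proof.* Assertion (a) follows from (2) with $w\in T$.

In (b) we may suppose $\bar z=0$. With $a_n:=\|x_n\|=\|x_n^*\|$ we have
$$-c(z)\le\|x\|\,\|x^*\|\le\liminf a_n^2=-\limsup c(z_n).$$
If $c(z_n)\to c(z)$, then $\|x\|=\|x^*\|=\lim a_n$, and the Kadec–Klee property gives strong convergence.

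For (c), let $w\in N$ be the limit of points $w_n\in T_n$. From $c(z_n-w_n)\ge0$ we get $\liminf c(z_n)\ge c(z)-c(z-w)$. Hence $c(z-w)\ge0$ for all $w\in N$, so that $z\in N$. Taking $w=z$ ends the proof. □

The following notation lets us treat fuzziness and regularization together.

**Definition 2** *A triple is an element $\omega=(x,y,y^*)$ of $X\times M$. Its point, residual and defect are*
$$z:=(x,A^Ty^*),\qquad r:=Ax-y,\qquad e:=\langle y^*,r\rangle .$$

Indices and primes attached to $\omega$ are passed on to $x,y,y^*,z,r,e$. In this language, Penot's definitions [15, Definitions 8 and 9] read as follows.

- $(A^TMA)_{nat}$ is the set of natural limits of nets $(z_i)$ with $\|r_i\|\to0$ and $e_i\to0$.
- $(A^TMA)_{fuz}$ is the set of strong limits of sequences $(z_n)$ with $\|r_n\|\to0$ and $\|y_n^*\|\,\|r_n\|\to0$.

His two weak fuzzy compositions lie between these sets.

Every triple satisfies $\langle y^*,y\rangle=c(z)-e$, and the monotonicity of $M$ means that any two triples satisfy
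$$c(z-z')\ge\langle y^*-y'^*,r-r'\rangle. \tag{3}$$
For $\varepsilon\ge0$, let $M^\varepsilon$ be the set of pairs $(v,v^*)$ such that $\langle y^*-v^*,y-v\rangle\ge-\varepsilon$ for all $(y,y^*)\in M$. If $v^*\in M^\varepsilon(Au)$ and $w:=(u,A^Tv^*)$, then every triple satisfies
$$c(z-w)\ge e-\langle v^*,r\rangle-\varepsilon. \tag{4}$$
We call the pair $(M,A)$ *feasible* if $A^TM^\varepsilon A$ is nonempty for some $\varepsilon\ge0$. This is so when $A(X)\cap\mathrm D(M)\ne\emptyset$.

**Definition 3** *An operator $R:Y^*\rightrightarrows Y$ is a regularizer of size $\delta>0$ if $T_R:=A^T(M^{-1}+R)^{-1}A$ is maximal monotone and*
$$\langle y^*,r\rangle\ge0,\qquad\|r\|\le\delta\,(1+\langle y^*,r\rangle)\qquad\text{whenever } r\in R(y^*).$$
*An $R$-triple is a triple with $r\in R(y^*)$. A regularizing sequence is a sequence of regularizers $R_n$ of sizes $\delta_n\to0$.*

The operator $T_R$ is the set of points of $R$-triples, and their defects are the penalty terms mentioned in the introduction. We say that $(T_{R_n})$ converges *without defect* to a maximal monotone operator $N$ if every element of $N$ is the strong limit of the points of some $R_n$-triples with $e_n\to0$.

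**Example.** Let $|\cdot|$ be an equivalent norm on $Y$, and denote its dual norm in the same way. Let $h$ be a *weight*, that is, an increasing homeomorphism of $\mathbb R_+$, and let $J_h$ be the associated duality mapping. For $t>0$ and $R:=tJ_h^{-1}$, the operator $M_t:=(M^{-1}+R)^{-1}$ is the generalized Yosida regularization used in [15]. The $R$-triples, which we call *$t$-triples*, are characterized by
$$e=|y^*|\,|r|,\qquad |r|=t\,h^{-1}(|y^*|). \tag{5}$$

By Rockafellar's sum theorem and the coercivity of $R$, the operator $M_t$ is maximal monotone with domain $Y$. Hence $T_R=A^TM_tA$ is maximal monotone ([17], [14]). Distinguishing whether $|y^*|\le h(t^{-1/2})$ or not, we obtain from (5)
$$|r|\le\sqrt t+e/h(t^{-1/2}).$$
Thus every sequence $t_n\to0_+$ gives a regularizing sequence. The operators $(A^TMA)_v$ and $(A^TMA)_{nv}$ are the sets of strong and natural limits, respectively, of families $z_t\in A^TM_tA$ as $t\to0_+$.

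We call this regularizer *elementary*, with parameter $t$, when $h$ is the identity and
$$|y|^2=\|y\|^2+\langle\ell,y\rangle^2$$
for some $\ell\in Y^*$. It then has size $\sqrt t$, whatever $\ell$ is. If $J$ denotes the usual duality mapping of $\|\cdot\|$, its triples are characterized by
$$t\,y^*\in J(r)+\langle\ell,r\rangle\,\ell. \tag{6}$$

**Lemma 4** *Suppose $(M,A)$ is feasible. Let $(R_n)$ be a regularizing sequence, let $\bar z\in Z$ and let $\omega_n$ be $R_n$-triples with $z_n\in\Sigma(\bar z)$. Then $(z_n)$ and $(e_n)$ are bounded and $\|r_n\|\to0$.*

*Proof.* Take $\varepsilon$, $v^*$, $w$ as in (4), and set $a_n:=\|z_n-\bar z\|$, $b:=\|w-\bar z\|$. By (2) and (4),
$$-a_n^2+2a_nb+b^2\ge e_n-\delta_n\|v^*\|(1+e_n)-\varepsilon .$$
Since $e_n\ge0$ and $\delta_n\to0$, both sequences are bounded. Hence $\|r_n\|\le\delta_n(1+e_n)\to0$. □

## 3 Changes of weight and changes of norm

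The weight plays no role in the variational composition, whether or not that operator is maximal.

**Theorem 5** *For any equivalent norm on $Y$, the operator $(A^TMA)_v$ does not depend on the weight.*

*Proof.* Let $h,k$ be two weights; we speak of $(h,s)$-triples and $(k,t)$-triples. Let $\bar z$ belong to the variational composition for $h$, and let $\varepsilon>0$. By Lemma 1(a), there is $s_0>0$ such that $\|z-\bar z\|\le\varepsilon$ for all $(h,s)$-triples with $s\le s_0$ and $z\in\Sigma(\bar z)$.

Choose an $(h,s_0)$-triple $\omega_0$ with $z_0\in\Sigma(\bar z)$, and set $\sigma_0:=|y_0^*|$, $\rho_0:=|r_0|$. If $\sigma_0=0$, then $\rho_0=0$, and $\omega_0$ is a $(k,t)$-triple for every $t$.

Otherwise, let $0<t<\rho_0/k^{-1}(\sigma_0)$. Choose a $(k,t)$-triple $\omega$ with $z\in\Sigma(\bar z)$, and set $\sigma:=|y^*|$, $\rho:=|r|$. By (3) and (5),
$$(\sigma-\sigma_0)(\rho-\rho_0)\le\langle y^*-y_0^*,r-r_0\rangle\le c(z-z_0)\le0. \tag{7}$$
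If $\sigma\le\sigma_0$, then $\rho=tk^{-1}(\sigma)<\rho_0$, so (7) forces $\sigma=\sigma_0$. If $\sigma>\sigma_0$, then (7) gives $\rho\le\rho_0$. In both cases $s:=\rho/h^{-1}(\sigma)$ lies in $(0,s_0]$ and $\omega$ is an $(h,s)$-triple. Therefore $\|z-\bar z\|\le\varepsilon$.

Thus, for all small $t$, some $(k,t)$-triple has its point within $\varepsilon$ of $\bar z$. So $\bar z$ belongs to the variational composition for $k$, and we conclude by symmetry. □

The next two lemmas replace a given triple by a nearby Yosida triple. In the first one the norm is fixed, and the product $|y'^*|\,|r'|$ has to be controlled.

**Lemma 6** *Fix an equivalent norm on $Y$ and a weight $h$. Let $\sigma_0,\rho_0>0$ and $t:=\rho_0/h^{-1}(\sigma_0)$. Let $\omega'$ be a triple with $4|y'^*|\le\sigma_0$ and $4|r'|\le\rho_0$. Then every $t$-triple $\omega$ with $z\in\Sigma(z')$ satisfies*
$$\|z-z'\|^2+e/2\le\sigma_0\rho_0 .$$

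*Proof.* Set $\sigma:=|y^*|$ and $\rho:=|r|$. The pairs $(\sigma,\rho)$ and $(\sigma_0,\rho_0)$ lie on the graph of the increasing function $th^{-1}$. Hence $\sigma\rho_0+\sigma_0\rho\le e+\sigma_0\rho_0$, and (3) gives
$$-\|z-z'\|^2\ge e-\tfrac14(\sigma\rho_0+\sigma_0\rho)-\tfrac1{16}\sigma_0\rho_0\ge\tfrac12e-\sigma_0\rho_0 .\qquad\square$$

In the second lemma the norm is adapted to the triple, and no bound on $y'^*$ is needed.

**Lemma 7** *Let $\delta>0$ and let $\omega'$ be a triple with $\|r'\|\le\delta$ and $e'\ge-\delta$. There is an elementary regularizer $R$ with parameter $\delta$ such that every $R$-triple $\omega$ with $c(z-z')\le0$ satisfies*
$$c(z-z')\ge-3\delta,\qquad e\le2e'+16\delta .$$

*Proof.* Set $s:=e'+2\delta\ge\delta$ and $\ell:=(\delta/s)^{1/2}y'^*$. By (6), an $R$-triple satisfies
$$y^*=\delta^{-1}j+\lambda y'^*,\qquad j\in J(r),\quad\lambda:=s^{-1}\langle y'^*,r\rangle .$$
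Put $D:=\delta^{-1}\|r\|^2+s(\lambda-1)^2$. Since $\langle y'^*,r-r'\rangle=s(\lambda-1)+2\delta$, inequality (3) yields
$$c(z-z')\ge\delta^{-1}\langle j,r-r'\rangle+s(\lambda-1)^2+2\delta(\lambda-1)\ge D-\|r\|-2\delta|\lambda-1| .$$
Now
$$\|r\|\le\frac{\|r\|^2}{2\delta}+\frac\delta2,\qquad 2\delta|\lambda-1|\le\frac{s(\lambda-1)^2}2+\frac{2\delta^2}s .$$
Therefore $c(z-z')\ge D/2-3\delta$. This gives the first estimate, and also $D\le6\delta$. Finally,
$$e=\delta^{-1}\|r\|^2+s\lambda^2\le2D+2s\le2e'+16\delta .\qquad\square$$

## 4 Natural composition and fuzzy composition as limits

Nets which converge naturally may be unbounded, so a perturbation which is small in norm can destroy their convergence. For this reason the next proof also adapts the norm of $X$.

**Theorem 8** *A point $\bar z$ belongs to $(A^TMA)_{nat}$ if and only if there are a net of elementary regularizers $R_i$ with parameters $t_i\to0$ and $R_i$-triples $\omega_i$ such that $z_i\to\bar z$ naturally and $e_i\to0$.*

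*Proof.* The condition is sufficient, since $\|r_i\|^2\le t_ie_i$.

Conversely, let $\bar z\in(A^TMA)_{nat}$. Let $F\subset X$ and $F^*\subset X^*$ be finite sets, and let $C\ge1$ bound the absolute values of the pairings between them. Given $\delta\in(0,1)$, we can find a triple $\omega'$ with $\|r'\|\le\delta$ and $|e'|\le\delta$ such that $(u,u^*):=z'-\bar z$ satisfies
$$|\langle u^*,u\rangle|\le\delta,\qquad|\langle f^*,u\rangle|\le\delta,\qquad|\langle u^*,f\rangle|\le\delta\qquad(f\in F,\ f^*\in F^*).$$
Set $G:=F\cup\{u\}$ and $G^*:=F^*\cup\{u^*\}$. Choose $\gamma>0$ with $\gamma\|f\|\le C$ for all $f\in G$, and consider the equivalent norm
$$p(x):=\max\Big(\gamma\|x\|,\ \max_{f^*\in G^*}|\langle f^*,x\rangle|\Big).$$
Then $p\le C$ on $G$, and the dual norm satisfies $p^*\le1$ on $G^*$.

Let $R$ be given by Lemma 7. Applying (1) to $T_R$ with the norm $p$, we get an $R$-triple $\omega$ with
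$$c(z-z')=-p(x-x')^2=-p^*(x^*-x'^*)^2 .$$
By Lemma 7, $0\le e\le18\delta$, and both $p(x-x')$ and $p^*(x^*-x'^*)$ are at most $\sqrt{3\delta}$. For $f\in F$ and $f^*\in F^*$ it follows that
$$|\langle f^*,x-\bar x\rangle|\le\sqrt{3\delta}+\delta,\qquad|\langle x^*-\bar x^*,f\rangle|\le C\sqrt{3\delta}+\delta .$$
Moreover
$$|c(z-\bar z)|\le|c(z-z')|+|(z-z')\cdot(u,u^*)|+|\langle u^*,u\rangle|\le4\delta+(C+1)\sqrt{3\delta}.$$
The constant $C$ does not depend on $\delta$. Hence every natural neighborhood of $\bar z$ contains points of elementary triples with arbitrarily small parameter and defect. □

For the fuzzy composition, any single norm suffices. For $\sigma>0$ we set
$$\Phi_\sigma(\bar z):=\inf\{\|z-\bar z\|+\sigma\|r\|:\ \omega\text{ is a triple},\ \|y^*\|\le\sigma\}.$$
Let $(A^TMA)_{uf}$, the *uniform fuzzy composition*, be the set of $\bar z$ such that $\Phi_\sigma(\bar z)\to0$ as $\sigma\to\infty$. It is closed, because $\Phi_\sigma$ is $1$-Lipschitz for large $\sigma$.

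**Theorem 9** *Fix any equivalent norm on $Y$ and any weight, and let $\Psi_t(\bar z)$ be the infimum of $\|z-\bar z\|+e$ over all $t$-triples. Then*
$$(A^TMA)_{fuz}=\{\bar z:\liminf_{t\to0_+}\Psi_t(\bar z)=0\},\qquad(A^TMA)_{uf}=\{\bar z:\lim_{t\to0_+}\Psi_t(\bar z)=0\}.$$
*In particular $(A^TMA)_{uf}\subset(A^TMA)_v\cap(A^TMA)_{fuz}$.*

*Proof.* First, $\bar z\in(A^TMA)_{fuz}$ if and only if $\liminf_{\sigma\to\infty}\Phi_\sigma(\bar z)=0$. Sufficiency is clear. For necessity, take triples as in the definition and use
$$\sigma_n:=\|y_n^*\|+(\|r_n\|+1/n)^{-1/2}.$$

If $\kappa^{-1}\|\cdot\|\le|\cdot|\le\kappa\|\cdot\|$, the function $\Phi'$ built with $|\cdot|$ satisfies $\Phi'_{\kappa\sigma}\le\kappa^2\Phi_\sigma$, and symmetrically. So we may suppose that $\Phi$ and $\Psi$ are built with the same norm.

Fix $\eta>0$ and link $t$ to $\sigma$ by $t\,\sigma h^{-1}(\sigma)=\eta$. This defines a decreasing bijection of $(0,\infty)$ onto itself.

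By (5), a $t$-triple with $e<\eta$ satisfies $\|y^*\|\le\sigma$ and $\sigma\|r\|\le\eta$. Therefore
$$\Psi_t(\bar z)<\eta\ \Longrightarrow\ \Phi_\sigma(\bar z)<2\eta .$$
In the other direction, Lemma 6 with $\sigma_0:=\sigma$ and $\rho_0:=\eta/\sigma$ gives
$$\Phi_{\sigma/4}(\bar z)<\eta/16\ \Longrightarrow\ \Psi_t(\bar z)\le3\eta+\sqrt\eta .$$
Since $\eta$ is arbitrary, both equalities follow. □

Convergence without defect thus passes from one Yosida regularization to all the others.

**Corollary 10** *Let $N$ be maximal monotone. Suppose that, for one equivalent norm on $Y$ and one weight, $\Psi_t(z)\to0$ as $t\to0_+$ for all $z\in N$. Then, for every equivalent norm and every weight,*
$$(A^TMA)_{nv}=(A^TMA)_v=(A^TMA)_{fuz}=N .$$

*Proof.* Theorem 9 gives $N\subset(A^TMA)_{uf}$. So, for every norm and weight, $N$ is contained in the three operators, and $A^TM_{t_n}A$ converges to $N$ whenever $t_n\to0_+$. Each point of the three operators is a natural limit of points of $A^TM_{t_n}A$ for some such sequence; for the fuzzy composition this is Theorem 9. Lemma 1(c) gives the reverse inclusions. □

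Brezis, Crandall and Pazy [4] characterized the solvability of a perturbed equation by the boundedness of the Yosida approximants. For generalized compositions some growth can be allowed.

**Corollary 11** *Let $X$ be a Hilbert space, fix an equivalent norm on $Y$ and let $h$ be the identity. For $f\in X$ and $t>0$, let $\omega_t$ be a $t$-triple with $x_t+A^Ty_t^*=f$. Suppose that, for every $f$ in a dense subset of $X$,*
$$\sum_{k\ge0}2^{-k/2}\,|y^*_{2^{-k}}|<\infty,$$
*as happens when $|y_t^*|=O(t^{-\alpha})$ for some $\alpha<1/2$. Then $N:=(A^TMA)_{uf}$ is maximal monotone and the conclusion of Corollary 10 holds.*

*Proof.* Take such an $f$ and write $\sigma_t:=|y_t^*|$, so that $e_t=t\sigma_t^2$. For $s<t\le2s$, the computation in (7) gives
$$\|x_t-x_s\|^2\le(\sigma_s-\sigma_t)(t\sigma_t-s\sigma_s).$$
This forces $\sigma_t\le\sigma_s$. Consequently $\|x_t-x_s\|^2\le2e_s$ and $e_t\le2e_s$. Taking $s=2^{-k}$, we see that $x_t$ has a limit $x$ and that $e_t\to0$. By Theorem 9, $(x,f-x)\in N$.

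The operator $N$ is closed, and it is monotone as a subset of $(A^TMA)_v$. Hence $I+N$ has closed range. This range is dense, so $N$ is maximal by Minty's theorem. □

The exponent $\alpha=1/2$ cannot be admitted (Example 5 below).

## 5 Coincidence criteria for compositions and sums

A sequence of triples will be called *admissible with limit $z$* if $\|r_n\|\to0$ and $z_n\rightharpoonup z$. This notion involves no regularization and no particular norm. Condition (a) below is modelled on the pseudomonotonicity conditions of Brezis [3] and of Browder and Hess [5].

**Theorem 12** *Suppose $(M,A)$ is feasible and let $N\subset Z$. The following assertions are equivalent.*

*(a) $N$ is monotone, and for every admissible sequence with limit $z$ such that $e_n\ge0$ and $\limsup c(z_n)\le c(z)$, one has $z\in N$ and $c(z_n)\to c(z)$.*

*(b) $N$ is maximal monotone, and $(T_{R_n})$ converges to $N$ for every regularizing sequence $(R_n)$.*

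*(c) $N$ is maximal monotone, and $(T_{R_n})$ converges to $N$ for every sequence of elementary regularizers whose parameters tend to $0$.*

*In this case $(A^TMA)_{nv}=(A^TMA)_v=N$ for every equivalent norm and every weight.*

*Proof.* (a)⇒(b). Let $(R_n)$ be a regularizing sequence and let $\bar z\in Z$. Choose $R_n$-triples with $z_n\in\Sigma(\bar z)$. By Lemma 4, every subsequence has an admissible subsequence, with some limit $z$. Along it, Lemma 1(b) gives $\limsup c(z_n)\le c(z)$. By (a), $z\in N$ and $c(z_n)\to c(z)$. By Lemma 1(b) again, the convergence is strong, so that $z\in N\cap\Sigma(\bar z)$.

Thus $N$ meets every set $\Sigma(\bar z)$ and is maximal monotone. Since $N\cap\Sigma(\bar z)$ is a single point, the whole sequence $(z_n)$ converges to it. When $\bar z\in N$, this point is $\bar z$.

(b)⇒(c) is obvious.

(c)⇒(a). Let $(\omega_n')$ be a sequence as in (a), with limit $z$. Let $R_n$ be given by Lemma 7 for $\omega_n'$ and $\delta_n:=\|r_n'\|+1/n$. The point $z_n$ of $T_{R_n}\cap\Sigma(z_n')$ satisfies $\|z_n-z_n'\|^2\le3\delta_n$. As $(z_n')$ is bounded, we get $z_n\rightharpoonup z$ and $c(z_n)-c(z_n')\to0$. Lemma 1(c) yields $z\in N$ and $c(z_n')\to c(z)$.

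Finally, (b) gives $N\subset(A^TMA)_v\subset(A^TMA)_{nv}$, and Lemma 1(c) gives $(A^TMA)_{nv}\subset N$. □

**Remark.** Let $X$ be finite dimensional and $(M,A)$ feasible. Then all regularizing sequences have a common maximal monotone limit if and only if the limits of admissible sequences with nonnegative defects form a monotone set.

For $N=(A^TMA)_{nat}$, Theorem 12 tells exactly when the natural composition is maximal monotone and is the limit of all regularizations. The criterion takes a simpler form, and also covers the fuzzy composition, when the defects are required to vanish.

**Theorem 13** *Suppose $(M,A)$ is feasible. The following assertions are equivalent.*

*(a) $(A^TMA)_{nat}$ is monotone, and every admissible sequence with limit $z$ satisfies*
$$\liminf_n\langle y_n^*,y_n\rangle\ge c(z). \tag{8}$$

*(b) $(A^TMA)_{nat}$ is maximal monotone, and $(T_{R_n})$ converges to it without defect for every regularizing sequence $(R_n)$.*

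*(c) Assertion (b) holds for the sequences of elementary regularizers whose parameters tend to $0$.*

*In this case, for every equivalent norm on $Y$ and every weight,*
$$(A^TMA)_{nv}=(A^TMA)_v=(A^TMA)_{uf}=(A^TMA)_{fuz}=(A^TMA)_{nat}. \tag{9}$$

*Proof.* Set $N:=(A^TMA)_{nat}$ and suppose (a). Consider an admissible sequence with limit $z$ such that $e_n\ge0$ and $\limsup c(z_n)\le c(z)$. Since $\langle y_n^*,y_n\rangle=c(z_n)-e_n$, condition (8) forces $c(z_n)\to c(z)$ and $e_n\to0$. Hence $z\in N$, and Theorem 12 applies.

Let $(R_n)$ be a regularizing sequence and let $\bar z\in N$. The $R_n$-triples chosen in the proof of Theorem 12 satisfy $z_n\to\bar z$ and $\|r_n\|\to0$. By what we have just seen, $e_n\to0$. This proves (b). Theorem 9 now gives
$$N\subset(A^TMA)_{uf}\subset(A^TMA)_{fuz}\subset N,$$
and the other equalities in (9) come from Theorem 12.

It remains to prove (c)⇒(a). Let $(\omega_n')$ be admissible with limit $z$. Let $R_n$ be the elementary regularizer defined by $t_n:=\|r_n'\|+1/n$ and $\ell_n:=\sqrt{t_n}\,y_n'^*$. Given $w\in N$, choose $R_n$-triples $\omega_n$ with $z_n\to w$ and $e_n\to0$. By (6),
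$$y_n^*=t_n^{-1}j_n+\lambda_ny_n'^*,\qquad e_n=t_n^{-1}\|r_n\|^2+\lambda_n^2,$$
where $j_n\in J(r_n)$ and $\lambda_n:=\langle y_n'^*,r_n\rangle$. Hence $\lambda_n\to0$ and $\|r_n\|\to0$. Inequality (3) gives
$$c(z_n-z_n')\ge e_n-\lambda_n-\|r_n\|+(1-\lambda_n)e_n' .$$
Since $(z_n')$ is bounded, it follows that $e_n'\le c(z_n'-w)+o(1)$. Therefore
$$\liminf_n\big(c(z_n')-e_n'\big)\ge z\cdot w-c(w)=c(z)-c(z-w).$$
As $N$ is maximal monotone, $\inf_{w\in N}c(z-w)\le0$, and (8) follows. □

Sums are a special case. Let $M_1,M_2:X\rightrightarrows X^*$ be maximal monotone, and take $Y:=X\times X$, $Ax:=(x,x)$ and $M:=M_1\times M_2$. The natural sum of [15, Definition 21] is then $(A^TMA)_{nat}$. The fuzzy sum of [15, Definition 22] lies between $(A^TMA)_{fuz}$ and $(A^TMA)_{nat}$.

The variational sum ([2], [9], [16]) is the intersection of the lower limits of $(M_1)_{\lambda_n}+(M_2)_{\mu_n}$ over all sequences $\lambda_n,\mu_n\ge0$ tending to $0$ with $\lambda_n+\mu_n>0$. Here the weight is the identity and $(M_i)_0:=M_i$.

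**Corollary 14** *Suppose $\mathrm D(M_1)\cap\mathrm D(M_2)\neq\emptyset$ and the natural sum is monotone. Suppose also that*
$$\liminf_n\big(\langle u_n^*,u_n\rangle+\langle v_n^*,v_n\rangle\big)\ge\langle x^*,x\rangle$$
*whenever $(u_n,u_n^*)\in M_1$, $(v_n,v_n^*)\in M_2$, $\|u_n-v_n\|\to0$, $u_n\rightharpoonup x$ and $u_n^*+v_n^*\rightharpoonup x^*$. Then, for every equivalent norm on $X$, the natural, fuzzy and variational sums coincide and are maximal monotone.*

*Proof.* The assumptions give feasibility and condition (a) of Theorem 13. Let $J$ be the duality mapping of the chosen norm on $X$ and set $R:=\lambda J^{-1}\times\mu J^{-1}$. Then $T_R=(M_1)_\lambda+(M_2)_\mu$ is maximal monotone by [17], since one of the terms has full domain. For the $\ell^2$ product norm, $r\in R(y^*)$ implies $\|r\|^2\le\max(\lambda,\mu)\langle y^*,r\rangle$. So the sequences which define the variational sum are regularizing, and Theorem 13 applies. □

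## 6 Comparisons with earlier conditions

Let $E$ be the natural extended composition of [15, Definition 31], that is, the intersection over $\varepsilon>0$ of the natural closures of $A^TM^\varepsilon A$. It contains the natural closure of $A^TMA$. It also contains the extended composition of [11], whose value at $x$ is $\bigcap_{\varepsilon>0}\operatorname{cl}A^TM^\varepsilon(Ax)$.

For $S\subset Z$ we use the convex function of Fitzpatrick [7],
$$\varphi_S(z):=\sup_{w\in S}\big(z\cdot w-c(w)\big)=c(z)-\inf_{w\in S}c(z-w).$$

**Proposition 15** *If $\varphi_E\ge c$, then $(M,A)$ is feasible, the assertions of Theorem 13 hold, and $E\subset(A^TMA)_{nat}$.*

*Proof.* The set $E$ is nonempty, so $(M,A)$ is feasible. Consider a net of triples with $\|r_i\|\to0$ and $z_i\rightharpoonup z$. By (4),
$$\liminf_i\langle y_i^*,y_i\rangle\ge z\cdot w-c(w)-\varepsilon\qquad(w\in A^TM^\varepsilon A).$$
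The right-hand side is naturally continuous in $w$. Hence $\liminf_i\langle y_i^*,y_i\rangle\ge\varphi_E(z)$. This proves (8) and shows that $\varphi_E\le c$ on $(A^TMA)_{nat}$. For $z,z'$ in this set, convexity gives
$$\tfrac14c(z-z')=\tfrac12c(z)+\tfrac12c(z')-c\big(\tfrac{z+z'}2\big)\ge(\varphi_E-c)\big(\tfrac{z+z'}2\big)\ge0 .$$
So Theorem 13 applies. The inequality $\varphi_E\le c$ on $(A^TMA)_{nat}$ says that every point of $E$ is monotonically related to this maximal monotone operator, hence belongs to it. □

**Corollary 16** *The equalities (9) hold for every equivalent norm and every weight, with common value $N$, in each of the following cases.*

*(a) $N$ is a maximal monotone operator contained in $E$.*

*(b) $N$ is the only maximal monotone extension of $A^TMA$, and its graph is not convex.*

*Proof.* In case (a) we have $\varphi_E\ge\varphi_N\ge c$, and $N\subset E\subset(A^TMA)_{nat}$.

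In case (b) we use a known argument on operators with a unique maximal extension (see [13]). Set $T:=A^TMA$, so that $N=\{\varphi_T\le c\}$. Suppose $\varphi_T(z_0)<c(z_0)$ for some $z_0$. For $z,z'\in\operatorname{dom}\varphi_T$ and small $\theta>0$, the points $z_0+\theta(z-z_0)$ and $z_0+\theta(z'-z_0)$ lie in $N$. Hence $c(z-z')\ge0$. The convex set $\operatorname{dom}\varphi_T$ is then monotone and contains $N$, so it equals $N$, a contradiction. Thus $\varphi_E\ge\varphi_T\ge c$, and $(A^TMA)_{nat}$ is a maximal monotone extension of $T$. □

Case (a) contains [15, Theorem 36], and it applies whenever the extended composition is maximal monotone. It also covers $M=\partial g$, with $g$ convex and lower semicontinuous and $g\circ A$ proper, by the formula
$$\partial(g\circ A)(x)=\bigcap_{\varepsilon>0}\operatorname{cl}A^T\partial_\varepsilon g(Ax)$$
of [12]. We thus recover the reflexive case of [15, Theorem 14].

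All our examples come from one construction. Let $k,m\in\{1,2\}$, $X:=\mathbb R$, $Y:=\mathbb R^k\times\mathbb R^m$ and $Ax:=(x\mathbf e,0)$, where $\mathbf e$ is the first basis vector of $\mathbb R^k$. Let $a$ be a $C^1$ map from $\mathbb R^m$ to the symmetric $k\times k$ matrices, and let $d:\mathbb R\to(0,1]$ be $C^1$. Using Euclidean norms, assume that
$$6I\le a(s)\le8I,\qquad\|\partial_ja(s)\|\le\sqrt{d(s_j)},\qquad d'\le d/4 .$$
Let $M_0$ be the set of pairs $\big((\xi,p),(a(s)\xi,q)\big)$ with $\xi\in\mathbb R^k$, $s\in\mathbb R^m$ and
$$q_j:=\exp(s_j),\qquad p_j:=-\|\xi\|^2d(s_j)/q_j .$$
We write $L_\alpha$ for the line $\{(x,\alpha x):x\in\mathbb R\}$.

**Lemma 17** *The operator $M_0$ is monotone, and $(M,A)$ is feasible for every maximal monotone extension $M$ of $M_0$.*

*Suppose moreover that $m=1$ and that $a$ and $d$ are constant near $-\infty$. Let $K$ be the set of cluster points of $(a_{11}(s),d(s))$ as $s\to+\infty$. Then:*

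*(a) $A^TMA=\{0\}$, and the limits of admissible sequences form the union of the lines $L_\alpha$ with $(\alpha,\beta)\in K$ for some $\beta$;*

*(b) $(A^TMA)_{nat}=\{0\}\cup\bigcup_{(\alpha,0)\in K}L_\alpha$;*

*(c) condition (8) holds for all admissible sequences if and only if $d(s)\to0$ as $s\to+\infty$.*

*Proof.* Monotonicity of $M_0$ amounts to that of the map $(\xi,q)\mapsto(a\xi,p)$ on the open convex set $\mathbb R^k\times(0,\infty)^m$. Write $d_j:=d(s_j)$. On the increment $(\eta,(q_j\theta_j)_j)$, the quadratic form of its derivative is
$$\langle a\eta,\eta\rangle+\sum_j\Big(\theta_j\langle(\partial_ja-2d_jI)\xi,\eta\rangle+\theta_j^2\|\xi\|^2\big(d_j-d'(s_j)\big)\Big).$$
Since $a\ge3mI$ and $\|\partial_ja-2d_jI\|\le3\sqrt{d_j}$, this is at least
$$3\sum_j\big(\|\eta\|-\tfrac12\sqrt{d_j}\,|\theta_j|\,\|\xi\|\big)^2\ge0 .$$
Taking $\xi=0$ shows that $0\in A^TMA$, which gives feasibility.

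Now make the additional assumptions, and let $((\xi_0,p_0),(\xi_0^*,q_0))\in M$. Then
$$\langle a\xi-\xi_0^*,\xi-\xi_0\rangle-(q-q_0)\big(\|\xi\|^2d/q+p_0\big)\ge0\qquad(\xi\in\mathbb R^k,\ q>0).$$
If $q_0>0$, letting $(\xi,q)$ tend to $(\xi_0,q_0)$ along all rays shows that the point lies in $M_0$. If $q_0\le0$, letting $q\to0$ gives $q_0=0$ and
$$\langle a(-\infty)\xi-\xi_0^*,\xi-\xi_0\rangle\ge d(-\infty)\|\xi\|^2\qquad(\xi\in\mathbb R^k).$$
Taking $\xi=\xi_0$ gives $\xi_0=0$, and then $\xi_0^*=0$. In particular $A^TMA=\{0\}$.

Consider an admissible sequence with limit $(x,x^*)$, so that $\xi_n\to x\mathbf e$ and $p_n\to0$. If $x=0$, then $x^*=0$ and $e_n\to0$. If $x\ne0$, the triples eventually come from $M_0$, and $s_n\to+\infty$ because $d(s)\exp(-s)$ is positive and decreasing. In this case
$$x^*=x\lim_na_{11}(s_n),\qquad e_n-x^2d(s_n)\to0 .$$
Conversely, every point of $K$ arises in this way, with $x_n=x$ and $\xi_n=x\mathbf e$. Since $X$ is finite dimensional, sequences suffice to describe the natural composition, and the three assertions follow. □

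In the examples, $M$ is any maximal monotone extension of $M_0$ and Yosida triples are computed with the identity weight. We set $d_0(s):=(1+s_+^2)^{-1}$ and $\gamma(s):=\frac12\log(1+s_+^2)$, so that $0\le\gamma'\le\sqrt{d_0}$.

**Example 1.** *The criterion is strictly weaker than the earlier conditions.* Take $k=2$, $m=1$, $d=d_0$ and
$$a=\begin{pmatrix}7&\sin\gamma\\ \sin\gamma&7\end{pmatrix}.$$
By Lemma 17 and Theorem 13, all the operators in (9) are equal to $L_7$.

However, $E=\{0\}$. Indeed, let $(\zeta,q_0)\in M^\varepsilon(Ax)$, and let $a_\pm$ be the values of $a$ for $\sin\gamma=\pm1$. Letting $s\to+\infty$ along these values, we get
$$\langle a_\pm\xi-\zeta,\xi-x\mathbf e\rangle\ge-\varepsilon\qquad(\xi\in\mathbb R^2).$$
The choice $\xi:=x\mathbf e+(\zeta-xa_\pm\mathbf e)/16$ gives $\|\zeta-(7x,\pm x)\|^2\le32\varepsilon$. Hence $x$ and $\zeta$ are $O(\sqrt\varepsilon)$.

So the natural closure and the extended composition are both reduced to the origin. The example also shows that the inclusion $(A^TMA)_{nat}\subset E$, stated in [15, Proposition 32], fails in general.

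**Example 2.** *The natural composition need not be monotone.* Take $k=m=1$, $d=d_0$ and $a=7+\sin\gamma$. Condition (8) holds, but $(A^TMA)_{nat}$ is the union of the lines $L_\alpha$, $6\le\alpha\le8$.

**Example 3.** *Condition (8) cannot be omitted.* Take $k=m=1$, $d=1$ and $a=7$. By Theorem 12, all regularizations converge to $L_7$, whereas $(A^TMA)_{nat}=\{0\}$.

**Example 4.** *Maximality of the natural composition is not enough.* Take $k=m=1$, $d=\exp(-\psi)$ and $a=7+d$. Here $\psi\ge0$ is $C^1$ and constant near $-\infty$, with $|\psi'|\le1/4$, and its lower and upper limits at $+\infty$ are $0$ and $+\infty$. Then $(A^TMA)_{nat}=L_7$.

For the Euclidean norm, the choices $\xi=1$, $t=d(s)\exp(-2s)$ and $x=1+ta(s)$ define a $t$-triple. The points of these triples cluster at $(1,8)$ as $s\to+\infty$. By Lemma 1(c), $(A^TMA)_v\ne L_7$.

**Example 5.** *The variational composition may depend on the norm.* Take $k=1$, $m=2$, $d=1$ and $a=7+\sin(s_1-s_2)$. For $\beta>0$ use the Hilbert norm
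$$|(\xi,p)|^2=\xi^2+\beta^2p_1^2+p_2^2,$$
and set $\alpha:=7+\sin\log\beta$. For $\xi\neq0$, a $t$-triple is given by
$$q_2=|\xi|/\sqrt t,\qquad q_1=\beta q_2,\qquad x=(1+t\alpha)\xi .$$
Its point tends to $(\xi,\alpha\xi)$. Thus $(A^TMA)_v=L_\alpha$ is maximal monotone for every $\beta$, but varies with $\beta$. Since $|y_t^*|=O(t^{-1/2})$, the bound on the exponent in Corollary 11 is sharp.

**Example 6.** *Fixed norms do not detect the natural composition.* Take $k=1$, $m=2$, $d=d_0$ and $a=7+\sin(\gamma(s_1)-\gamma(s_2))$. For the Euclidean norm, $\xi\ne0$ and $t>0$, we get a $t$-triple by taking $x=(1+7t)\xi$ and $s_1=s_2=s$, where $t=\xi^2d(s)\exp(-2s)$. Its defect $49t\xi^2+2\xi^2d(s)$ tends to $0$ with $t$. By Corollary 10,
$$(A^TMA)_{nv}=(A^TMA)_v=(A^TMA)_{fuz}=L_7$$
for every norm and every weight.

On the other hand, let $s_1,s_2\to+\infty$ with $\gamma(s_1)-\gamma(s_2)$ constant and $\xi=x$. Then the residuals and defects tend to $0$, so $(A^TMA)_{nat}$ contains every $L_\alpha$ with $6\le\alpha\le8$. Hence the norms must be allowed to vary in Theorems 8 and 12, and coincidence of the variational and fuzzy compositions for all fixed norms does not imply the conditions of Theorem 13.

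## References

[1] Attouch, H., *Variational Convergence for Functions and Operators*, Pitman, London (1984).

[2] Attouch, H., Baillon, J.-B. and Théra, M., Variational sum of monotone operators, J. Convex Anal. 1 (1994), 1-29.

[3] Brezis, H., Équations et inéquations non linéaires dans les espaces vectoriels en dualité, Ann. Inst. Fourier 18 (1968), 115-175.

[4] Brezis, H., Crandall, M.G. and Pazy, A., Perturbations of nonlinear maximal monotone sets in Banach space, Comm. Pure Appl. Math. 23 (1970), 123-144.

[5] Browder, F.E. and Hess, P., Nonlinear mappings of monotone type in Banach spaces, J. Funct. Anal. 11 (1972), 251-294.

[6] Bueno, O., García, Y. and Marques Alves, M., Lower limits of type (D) monotone operators in general Banach spaces, arXiv:1412.6195.

[7] Fitzpatrick, S., Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59-65.

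[8] García, Y., New properties of the variational sum of monotone operators, J. Convex Anal. 16 (2009), 767-778.

[9] García, Y. and Lassonde, M., Representable monotone operators and limits of sequences of maximal monotone operators, Set-Valued Var. Anal. 20 (2012), 61-73.

[10] García, Y. and Lassonde, M., Limits of maximal monotone operators driven by their representative functions, arXiv:1712.08931.

[11] García, Y., Lassonde, M. and Revalski, J.P., Extended sums and extended compositions of monotone operators, J. Convex Anal. 13 (2006), 721-738.

[12] Hiriart-Urruty, J.-B. and Phelps, R.R., Subdifferential calculus using ε-subdifferentials, J. Funct. Anal. 118 (1993), 154-166.

[13] Martínez-Legaz, J.E. and Svaiter, B.F., Monotone operators representable by l.s.c. convex functions, Set-Valued Anal. 13 (2005), 21-46.

[14] Pennanen, T., Revalski, J.P. and Théra, M., Variational composition of a monotone operator and a linear mapping with applications to elliptic PDEs with singular coefficients, J. Funct. Anal. 198 (2003), 84-105.

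[15] Penot, J.-P., Natural closures, natural compositions and natural sums of monotone operators, J. Math. Pures Appl. 89 (2008), 523-537.

[16] Revalski, J.P. and Théra, M., Generalized sums of monotone operators, C. R. Acad. Sci. Paris Sér. I Math. 329 (1999), 979-984.

[17] Rockafellar, R.T., On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75-88.

[18] Simons, S., *Minimax and Monotonicity*, Lecture Notes in Math. 1693, Springer, Berlin (1998).

[19] Troyanski, S.L., On locally uniformly convex and differentiable norms in certain non-separable Banach spaces, Studia Math. 37 (1971), 173-180.
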